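# Bounded-alphabet design of rigid lattice backbones in 3D for the motif-scaffolding problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Scaffolding a motif requires a backbone that contains the motif and a sequence that folds to that backbone. Guarantees for generative methods address only the first requirement. We address the second for contact potentials on the cubic lattice. We assign a *specificity* to the potential and a *rigidity constant* to the backbone. When the first exceeds a fixed multiple of the second, our randomized polynomial-time algorithm, `FunnelSeq`, finds a sequence whose unique ground state among all self-avoiding conformations is the target. The energy of a competitor grows linearly with the number of target contacts it breaks. For solid targets, the fold also persists at a temperature independent of chain length. All cube-filling backbones share one rigidity constant. Hence a typical Gaussian potential on a large but fixed alphabet can design every one of them, at every length, and can scaffold every motif they contain. If only uniqueness of the ground state is required, an explicit potential on 19 letters suffices for these backbones.

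## 1 Introduction

Many protein functions are carried by a few residues, the *motif*, which the rest of the chain, the *scaffold*, must hold in position. Trippe et al. (2023) pose motif-scaffolding as the search for sequences whose ground state reproduces a given motif. Their pipeline samples a backbone conditioned on the motif, designs a sequence for it, and tests the result with a structure predictor. They prove that the sampling step is asymptotically exact. Whether any sequence folds to the sampled backbone is left to the test, which 11.8% of their unconditional samples pass.

Two obstacles stand in the way of a guarantee, even on a lattice. First, a design must beat exponentially many competing folds, and finding the best fold of a given sequence is NP-hard (Berger & Leighton, 1998). Second, the alphabet does not grow with the protein. A long chain must reuse each interaction many times, so every residue is attracted to many partners besides the intended ones.

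In this paper we show that neither obstacle prevents design. Our main observation is that an unintended contact can form only where the target has been disrupted. A disrupted region of size $k$ around a given residue can realize only $e^{O(k)}$ patterns of contacts, however long the chain and however large the domains that have moved. A bounded alphabet is enough to make all of these patterns unprofitable at once.

Within the cubic-lattice contact model, our contributions are the following.

1. We give a design algorithm for every rigid backbone and every potential that is sufficiently specific relative to it (Theorem 4.1). Letters may be prescribed on motif residues, at a cost in the specificity required.
2. For solid backbones, we prove that the same sequences are thermally stable, uniformly in length (Theorem 4.2).
3. We deduce that random potentials on one fixed large alphabet design all cube-filling backbones. We also give exponentially many stable scaffolds for a broad class of motifs (Section 5.1).
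4. We give a 19-letter potential under which every cube-filling backbone is the unique ground state of some sequence (Theorem 5.3).

### 1.1 Related work

**Motif-scaffolding.** Diffusion methods condition on the motif either in training (Watson et al., 2023) or by sequential Monte Carlo (Trippe et al., 2023; Wu et al., 2023). Their theory concerns sampling error (for example, Strasman et al., 2026), and folding is assessed empirically. De Bruyn et al. (2026) report that designs which pass static tests can drift in simulation. This motivates a guarantee at positive temperature.

**Statistical physics of design.** Gō models reward exactly the target's contacts (Taketomi et al., 1975), in effect giving every residue its own letter. The principle of minimal frustration (Bryngelson & Wolynes, 1987) and the design theory of Shakhnovich & Gutin (1993) predict that selected sequences on a fixed alphabet can behave similarly. Those predictions rest on random-energy approximations and on computations with short chains (see also Li et al., 1996; Micheletti et al., 1998). Theorems 4.1 and 4.2 prove a version of this picture.

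**Rigorous inverse folding.** Kleinberg (1999) optimizes a surrogate objective, which does not certify the ground state. Aichholzer et al. (2003) and Gupta et al. (2005) prove uniqueness for special families in the planar hydrophobic-polar model. Khodabakhshi et al. (2009) treat certain tubes in a three-letter model on a prism lattice. These works use far smaller alphabets than ours. To our knowledge, no earlier theorem designs all compact three-dimensional backbones with a fixed alphabet.

**Techniques.** Applying the local lemma to events of unbounded size follows Alon et al. (2002). The parity proof of Lemma B.1 is due to Timár (2013), and Appendix C adapts the contour argument of Peierls (1936). Theorem 5.3 uses the familiar lifting of a graph homomorphism to a height function (see Chandgotia, 2017). Its coloring is related to Minkowski's lattice packing of octahedra.

## 2 Preliminaries

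### 2.1 The motif-scaffolding problem

A *conformation* of $N\ge2$ residues is a self-avoiding walk $x=(x_1,\dots,x_N)$ in $\mathbb Z^3$. Consecutive residues form a *bond*. Any other two residues at unit distance form a *contact*. A residue has at most five contacts, and a contact joins an even index to an odd one.

A *potential* is a symmetric function $e:\mathcal A^2\to\mathbb R$ on a finite alphabet. The energy of a sequence $s\in\mathcal A^N$ is

$$E_s(x)=\sum_{\text{contacts }\{i,j\}\text{ of }x}e(s_i,s_j).$$

Conformations related by an isometry of $\mathbb Z^3$ are *congruent*. Uniqueness is always meant up to congruence.

A *motif* is a list of disjoint lattice paths, which may be single sites. A target backbone $y$ *supports* the motif if these paths occur in order as subchains of $y$. We seek such a $y$ together with a sequence whose unique ground state is $y$.

A possibly empty set $\mathcal P$ of motif residues has prescribed letters. The other residues are *adjustable*, as are contacts between two of them. Contacts of $y$ are *native*. A native contact missing from $x$ is *broken*, and a non-native contact of $x$ is *new*. We write $B(x)$ for the number of broken adjustable contacts.

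### 2.2 Specific potentials

We need strong attractions to be available but atypical. A potential is *$\theta$-specific* on a set $\mathcal A_0\subseteq\mathcal A$ of $q$ letters if:

- **(S1)** For all $a_1,\dots,a_5\in\mathcal A_0$, some $b\in\mathcal A_0$ has $e(a_l,b)\le-\theta$ for every $l$.
- **(S2)** For all $a\in\mathcal A_0$, we have $q^{-1}\sum_{b\in\mathcal A_0}\exp(\max\{-e(a,b),0\})\le3$.

Condition (S2) sets the unit of energy. Adjustable residues will take their letters from $\mathcal A_0$. Let $\mu$ be the largest $|e(a,b)|$ with $a$ a prescribed letter and $b$ either prescribed or in $\mathcal A_0$. Set $\mu=0$ if $\mathcal P$ is empty.

**Proposition 2.1.** *Let the entries of a potential on $q$ letters be independent standard Gaussians, up to symmetry. With probability tending to one as $q\to\infty$, it is $\frac12\sqrt{\log q}$-specific.*

The proof is in Appendix D. For an explicit example, let the letters be the 5-element subsets of $\{1,\dots,Q\}$, with $Q\ge13$. Give intersecting letters energy $-\theta$, where $\theta=\log(2Q/25)$, and give other pairs energy zero. Choosing one element from each $a_l$ gives (S1). A random letter meets a given one with probability at most $25/Q$, which gives (S2).

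## 3 Rigidity: A geometric condition on backbones in 3D

**The challenge of moving domains.** Breaking a few contacts can displace many residues, because a whole domain may move as one piece. We therefore count only those residues whose surroundings can change.

Two sites *touch* if their $\ell_\infty$ distance is one. The *neighborhood* of residue $i$ is the set of residues $j$ for which $y_j$ equals or touches $y_i$. Residue $i$ is *buried* if its neighborhood has 27 members, and *exposed* otherwise. In a conformation $x$, residue $i$ is

- *in place* if $x_j=y_j$ throughout its neighborhood;
- *carried* if it is buried and $x_j=g(y_j)$ throughout its neighborhood for an isometry $g\ne\mathrm{id}$, called its *pose*;
- *loose* otherwise.

Let $L(x)$ be the number of loose residues. For $\kappa\ge1$, we call $y$ *$\kappa$-rigid* if every conformation is congruent to some $x$ with

$$L(x)\le\kappa B(x).$$

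A finite $\kappa$ exists exactly when the adjustable native contacts determine $y$ up to congruence. The definition allows pockets, tunnels, cavities and exposed motifs.

**Compact backbones are uniformly rigid.** For $r\ge1$, call $\mathcal P$ *$r$-supported* if a contact with an end in $\mathcal P$ can be broken only when some adjustable contact within distance $r$ of it in $y$ is broken too. The empty set is 1-supported. Another example is a set of isolated residues, each surrounded by a full $5\times5\times5$ cube of adjustable ones. Such a set is 3-supported (Appendix A).

**Proposition 3.1.** *Suppose $y$ fills a face-connected union of $m$ cubes from the standard tiling of $\mathbb Z^3$ by cubes of side $n\ge2$, and $\mathcal P$ is $r$-supported. Then $y$ is $C_0mr^3$-rigid, for an absolute constant $C_0$.*

The bound depends neither on $n$ nor on the route of the chain.

## 4 `FunnelSeq`: Sequence design by local resampling

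### 4.1 The challenge of unintended contacts

Making native contacts attractive is easy. Give the odd adjustable residues independent uniform letters from $\mathcal A_0$. Give each even adjustable residue the first letter of $\mathcal A_0$ that has energy at most $-\theta$ with all of its adjustable native partners. Such a letter exists by (S1). We call this second step *completion*.

A long sequence built this way may still contain places where a rearrangement happens to be favorable. A union bound would exclude them only by letting the alphabet grow with $N$.

### 4.2 Sequence design is a local-lemma problem

A *false pair* consists of two adjustable residues of opposite parity that are not adjacent in $y$. The *gain* of a set $F$ of false pairs is

$$G(F)=\sum_{\{i,j\}\in F}\max\{-e(s_i,s_j),0\}.$$

Lemma B.2 constructs catalogues $\mathcal F_k$ of such sets. The catalogue $\mathcal F_k$ covers the new adjustable contacts of any connected cluster of $k$ loose residues. Each residue occurs in at most $A^k$ of its members, for an absolute constant $A$. Our algorithm resamples sets with a large gain. Its threshold $C_1$ is another absolute constant.

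> **Algorithm 1: `FunnelSeq`**
>
> **Input:** backbone $y$, potential $e$, prescribed letters.
>
> 1. Draw the odd adjustable letters uniformly from $\mathcal A_0$, and complete the sequence.
> 2. While some $F\in\mathcal F_k$ with $k\le\log_A N$ has $G(F)>C_1k$, redraw the odd letters on which $G(F)$ depends, and complete again.
> 3. Return the sequence.

Below, $C$ is a sufficiently large absolute constant.

**Theorem 4.1.** *Let $y$ be $\kappa$-rigid, and let $e$ be $\theta$-specific on $q$ letters, with $\theta\ge C\kappa(1+\mu)$. Algorithm 1 runs in expected time polynomial in $N$ and $q$. With probability at least $1-2/N^2$, its output $s$ satisfies*

$$E_s(x)-E_s(y)\ \ge\ \frac\theta2\,B(x)\qquad\text{for every conformation }x,\tag{1}$$

*and has $y$ as its unique ground state. At least $(q/2)^{N_o}$ sequences with the prescribed letters have these properties, where $N_o$ is the number of odd adjustable residues.*

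Thus an alphabet whose size depends only on $\kappa$ and $\mu$ produces a landscape as steep as that of a Gō model. Competitors in (1) need not be compact or resemble the target.

The energy gap alone does not give thermal stability, because the number of excited states grows with $N$. Call $y$ *solid* if its vacant sites form a connected set under touching and no neighborhood lies in a plane. A filled cube of side at least two is solid.

**Theorem 4.2.** *In the setting of Theorem 4.1, suppose also that $y$ is solid. Let $s$ be any of the sequences provided there, and let $\beta\ge C\kappa/\theta$. Draw a congruence class with probability proportional to $e^{-\beta E_s}$, and let $x$ be a representative minimizing $L$. Then every residue $u$ satisfies*

$$\mathbb P(x_u\ne y_u)\le e^{-\beta\theta/(4\kappa)}.$$

In particular, a motif of $M$ residues has exactly its intended geometry with probability at least $1-Me^{-\beta\theta/(4\kappa)}$. This holds however long the scaffold is and however far apart the motif segments lie. We prove the two theorems in Appendices B and C.

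## 5 Applications

Throughout this section, no letters are prescribed. Proofs are in Appendix D.

### 5.1 Motif-scaffolding with a generic potential

Combine Propositions 2.1 and 3.1 with Theorems 4.1 and 4.2. For a sufficiently large fixed $q$, a Gaussian potential then has the following property with probability at least 0.99. *Every cube-filling backbone, of every length, is the unique and thermally stable ground state of some sequence.* For these backbones, scaffolding becomes a packing problem.

Call a motif *packable* if it is supported by a backbone that fills a cube of even side and has an end on the cube's surface.

**Corollary 5.1.** *There are absolute constants $\theta_0,c>0$ with the following property. Fix a $\theta$-specific potential with $\theta\ge\theta_0$ and a packable motif of $M$ residues. For all large even $n$, the motif is supported by $2^{\Omega(n^3)}$ pairwise non-congruent backbones of length $n^3$. Each is the unique ground state of a sequence that, at every $\beta\ge1$, displays the motif with probability at least $1-Me^{-c\beta\theta}$.*

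Packable motifs approximate every lattice curve after a fixed magnification.

**Proposition 5.2.** *For every finite self-avoiding walk $\gamma$, some packable one-segment motif follows $4\gamma$ from start to end within $\ell_\infty$ distance one.*

### 5.2 Nineteen letters

If we may choose the potential and require only a unique ground state, an alphabet smaller than the natural one suffices. Let

$$\chi(p)=p_1+7p_2+11p_3\pmod{19}.$$

**Theorem 5.3.** *On $\mathcal A=\mathbb Z/19\mathbb Z$, suppose $e(a,b)=-1$ when $a-b\in\{\pm1,\pm7,\pm11\}$ and $e(a,b)>-1$ otherwise. If $y$ fills a cube, then $y$ is the unique ground state of the sequence $s_i=\chi(y_i)$.*

## 6 Discussion

We have shown that, on the cubic lattice, the alphabet needed to design a backbone is controlled by its rigidity and does not otherwise depend on its length. For sufficiently specific potentials, any sampler of cube-filling backbones conditioned on a motif therefore yields a sampler of folded proteins, with no need to test candidates by structure prediction.

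**Modeling limitations.** Our results concern equilibrium in a lattice model. They do not address folding times or side-chains, and contact energies cannot distinguish a fold from its mirror image. The constants in Section 4 are large. We make no claim about empirically fitted 20-letter potentials, and Theorem 5.3 relies on exact ties among its attractive entries.

**Geometric limitations.** We do not characterize the motifs that admit a rigid supporting backbone. With no prescribed letters, our bounds require $e^{O(\kappa)}$ letters for the explicit potential of Section 2.2 and $e^{O(\kappa^2)}$ for Gaussian potentials. We do not know the best dependence on $\kappa$.

# Appendix

## A Additional rigidity details

A *cell* is a set of eight residues that form a $2\times2\times2$ cube in $y$. It is *intact* in $x$ if its twelve adjacencies are preserved, and *damaged* otherwise. Two cells are *adjacent* if they share four residues.

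**Lemma A.1.** *On an intact cell, $x=g\circ y$ for a unique isometry $g$, the pose of the cell. Adjacent intact cells have the same pose.*

*Proof.* Every 4-cycle in $\mathbb Z^3$ is a unit square. The three edges at a vertex of the cell therefore remain perpendicular, and they determine the other vertices. The poses of adjacent cells agree on a square, so they are equal or differ by the reflection in its plane. The reflection would place two residues at one site. ∎

This verifies the example in Section 3. The 56 outer cells of the $5\times5\times5$ cube are connected and cover every site but the center. If they are intact, they share a pose. The central residue is bonded to a residue whose only remaining adjacent site is the center, so it keeps all its contacts.

**Proof of Proposition 3.1.** Let $d$ be the number of damaged cells. Each adjacency lies in at most four cells, so $r$-support gives $d=O(r^3B(x))$. The neighborhood of a buried residue is the union of the eight cells containing it. By Lemma A.1, at most $8d$ buried residues are loose, under any alignment.

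Fix one of the $m$ cubes. Its cells form a grid of side $\ell=n-1$. Choose a uniform cell $a$ on a given face of this grid and an independent uniform cell $b$. Join them by three axis-parallel segments, the first perpendicular to the face. Each segment lies on a line that is uniform among the $\ell^2$ lines in its direction. The route thus meets a damaged cell with probability at most $3d/\ell^2$.

Sum over $a$ and over the six faces, and choose the best $b$. We obtain an isometry that is the pose of all but at most $18d$ boundary cells of the grid. (If $b$ is damaged, there are at most $18d$ boundary cells and any isometry will do.)

Two cubes sharing a face are joined by $\ell^2$ disjoint triples of cells, each consisting of two boundary cells and the cell between them. If $\ell^2>37d$, some triple has no exceptional cell, so the two isometries agree. All $m$ isometries then coincide. If $\ell^2\le37d$, there are at most $222md$ boundary cells in total.

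In both cases we can align $x$ so that all but $222md$ boundary cells have the identity pose. The neighborhood of an exposed residue lies within distance two of a vacant site, so it is covered by boundary cells. Each exceptional cell affects at most 64 exposed residues. Hence $L=O(md)=O(mr^3B)$. ∎

## B `FunnelSeq` details and proof of Theorem 4.1

**Notation.** In Appendices B and C, connectivity of sites always refers to touching. For a conformation $x$, a *cluster* is a component of the set of sites holding loose residues. We identify a cluster with its residues. If $R$ is a component of the complement of a set $K$, then $\partial R$ denotes the sites of $R$ that touch $K$.

Give vacant sites, and sites holding in-place residues, the identity pose. We use two facts.

- **(F1)** *Touching sites outside the clusters have the same pose.* Suppose one of them holds a carried residue. The other then holds a member of its neighborhood. The two neighborhoods share a cell, on which the poses agree.
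- **(F2)** *Every broken or new contact has a loose end.* In-place and carried residues keep their native contacts. A carried residue has no new contacts, and two in-place residues cannot form one.

By (F1), $L(x)=0$ implies $x=y$.

### B.1 Counting misfolded clusters

**Lemma B.1.** *If $K$ is finite and connected and $R$ is a component of $\mathbb Z^3\setminus K$, then $\partial R$ is connected.*

*Proof.* Suppose $\partial R$ splits into nonempty parts $U$ and $V$ that do not touch. If a triangle of the touching graph has an edge from $U$ to $K$, its third vertex lies in $U\cup K$. So every triangle has an even number of such edges.

Triangles generate all closed walks modulo two: they reduce diagonal steps to axis steps, and two of them make a unit square. So every closed walk has an even number of edges from $U$ to $K$. But a walk from $U$ to $V$ through $R$ that returns through $K$ has exactly one. ∎

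By (F1), the pose is therefore constant on $\partial R$ whenever $K$ is a cluster. Let $F(K)$ be the set of new adjustable contacts with an end in $K$.

**Lemma B.2.** *There is an absolute constant $A\ge10$ such that, for every $y$ and $1\le k\le N$, one can compute in time polynomial in $N$ and $A^k$ a family $\mathcal F_k$ of nonempty sets of false pairs with these properties:*

1. *Each member has at most $5k$ pairs and uses each residue at most five times.*
2. *Each residue occurs in at most $A^k$ members.*
3. *For every cluster $K$ of size $k$ in every conformation, $F(K)$ is empty or belongs to $\mathcal F_k$.*

*Proof.* Let $K^+$ consist of $K$ and the sites touching it. A *code* for $K$ specifies $K$ up to translation and one occupied root site in $K^+$. For each site of $K^+$, it also specifies:

- whether the site is vacant, loose, carried or in place;
- the directions of the bonds to the previous and next residues, where these exist;
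- the linear part of the pose, if the site is not loose.

There are at most $26^{2k}$ shapes, $K^+$ has at most $27k$ sites, and each site has boundedly many labels. So there are at most $A^k$ codes.

We claim that the code and the index of the root residue determine the index of every residue in $K^+$. Apply the following two rules repeatedly.

- An identified residue identifies its chain neighbors in $K^+$.
- An identified residue $j$ on a boundary $\partial R$ identifies every residue on $\partial R$. Indeed, its site, its target $y_j$ and the recorded linear part determine the common pose of $\partial R$ in the coordinates of the code.

Let $j<l$ be consecutive among the indices present in $K^+$. If $l=j+1$, the first rule identifies either from the other. Otherwise the residues between them lie outside $K^+$. The walk $x_j,\dots,x_l$ then avoids $K$, so its ends lie on the same boundary $\partial R$, and the second rule applies. This proves the claim.

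For each residue $i$, decode every code with root index $i$, discarding codes on which decoding fails. List the resulting nonempty sets of false pairs that satisfy property 1. Let $\mathcal F_k$ consist of the sets that appear in the list of every residue they involve. Property 2 is immediate. Property 3 holds because all residues of $F(K)$ lie in $K^+$, and any of them can serve as the root. ∎

### B.2 Controlling all gains at once

We use the local lemma in the following form. Suppose finitely many events are determined by independent variables. Write $H'\sim H$ if $H'$ is one of these events, is distinct from $H$, and shares a variable with it. Suppose there are numbers $z_H\in(0,1)$ with

$$\mathbb P(H)\le z_H\prod_{H'\sim H}(1-z_{H'}).$$

- No event occurs with probability at least $\prod_H(1-z_H)$ (Erdős & Lovász, 1975).
- Repeatedly resampling the variables of an occurring event stops after at most $\sum_H z_H/(1-z_H)$ steps in expectation (Moser & Tardos, 2010).
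- Any further event $J$ determined by the variables holds for the output with probability at most $\mathbb P(J)\prod_{H'\sim J}(1-z_{H'})^{-1}$ (Haeupler et al., 2011).

Call a completed sequence *good* if $G(F)\le C_1k$ for all $k$ and all $F\in\mathcal F_k$.

**Lemma B.3.** *For a suitable absolute $C_1$, there are at least $(q/2)^{N_o}$ good sequences. Algorithm 1 runs in expected polynomial time and returns one with probability at least $1-2/N^2$.*

*Proof.* The variables are the odd adjustable letters. In a false pair, the odd letter is uniform. It is also independent of the even letter, which depends only on native partners. By (S2), the gain $G$ of one pair satisfies $\mathbb Ee^G\le3$.

A pair depends on at most six variables. A variable influences at most six residues, and hence at most 30 pairs of any $F\in\mathcal F_k$. Greedy coloring splits $F$ into 180 classes, in each of which the pairs use disjoint variables. Hölder's inequality gives

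$$\mathbb Ee^{G(F)/180}\le3^{|F|/180}\le3^{k/36}.$$

By Markov's inequality, we can choose $C_1$ so that the event $H=\{G(F)>C_1k\}$ has probability at most $e^{-k}A^{-4k}$.

Set $z_H=A^{-4k}$. The events using a given variable have total weight at most $\sum_k6A^{-3k}<1/100$. An event of size $k$ uses at most $30k$ variables, so

$$\prod_{H'\sim H}(1-z_{H'})\ge e^{-2\cdot30k/100}\ge e^{-k}.$$

The local lemma applies. A random completed sequence is good with probability at least $e^{-N_o/50}\ge2^{-N_o}$, which gives the count.

Algorithm 1 resamples only events with $k\le\log_AN$. There are at most $2N^2$ of them, and it makes $O(N)$ resamplings in expectation. Each omitted event holds for its output with probability at most $z_H$. The failure probability is therefore at most $N\sum_{k>\log_AN}A^{-3k}\le2/N^2$. ∎

**Proof of Theorem 4.1.** Let $s$ be good, and align $x$ so that $L(x)\le\kappa B(x)$. We compare $x$ with $y$.

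- Each broken adjustable contact raises the energy by at least $\theta$.
- By (F2), each new adjustable contact belongs to some $F(K)$. Together they lower the energy by at most $C_1L(x)$.
- At most $10L(x)$ contacts are broken or new. Each one with a prescribed end changes the energy by at most $\mu$.

Hence

$$E_s(x)-E_s(y)\ge\theta B(x)-(C_1+10\mu)L(x).\tag{2}$$

For $C\ge2C_1+20$, this gives (1). Any ground state therefore has $B=0$, so $L=0$ after alignment, and it is congruent to $y$. Lemma B.3 gives the remaining assertions. ∎

## C Thermal stability: proof of Theorem 4.2

Let $s$ be good and $y$ solid, and let $x$ minimize $L$ in its congruence class. We will repair one defect of $x$ while preserving all other fluctuations, including those inside the domains that the defect has moved.

### C.1 Moved domains

A *cargo* of a cluster $K$ is a finite component $R$ of $\mathbb Z^3\setminus K$ whose boundary holds carried residues. Write $g_R$ for their common pose, and set $R'=g_R^{-1}R$.

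**Lemma C.1.** *For a cargo $R$ of $K$:*

*(a) $x_j\in R$ if and only if $y_j\in R'$.*

*(b) Every site outside $R'$ that touches it is the target of a residue of $K$.*

*(c) Every site of $R'$ is the target of a buried residue.*

*Proof.* Around each site of $\partial R$, the conformation $x$ is a fully occupied copy of $y$ under $g_R$. This gives (b). It also shows that a bond leaves $R$ in $x$ exactly when it leaves $R'$ in $y$. The two conditions in (a) thus change at the same bonds along the chain, and they agree on $\partial R$.

For (c), all sites of $g_R^{-1}\partial R$, and all sites touching them, are occupied in $y$. Since the vacant set of $y$ is connected and infinite, it cannot meet or touch $R'$. ∎

A cluster that meets or touches a cargo of another cluster lies inside that cargo. Call a cluster *outer* if it lies in no cargo. Its *body* is its union with its cargoes. Call a residue *settled* if it lies in no body.

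**Lemma C.2.** *Distinct bodies neither meet nor touch, and every settled residue is in place.*

*Proof.* An outer cluster cannot meet or touch another body. If cargoes of two distinct outer clusters met, each would avoid the other's cluster, and so each would contain the other. This is impossible, since the outside sites touching a cargo belong to its own cluster. For the same reason, disjoint cargoes cannot touch.

Suppose a cluster lies in a cargo $R$. Its own cargoes then lie strictly inside $R$, because the complement of $R$ is connected and infinite. Iterating shows that every cluster and every cargo lies in a body.

It remains to place each carried residue in a cargo. Let $T$ be its component among the sites outside the clusters. By (F1), $T$ holds only carried residues, so it is finite. By Lemma B.1, the boundary of the infinite component of $\mathbb Z^3\setminus T$ is connected. This boundary consists of loose sites, so it lies in one cluster. That cluster touches $T$ and separates it from infinity. Hence $T$ lies in one of its cargoes. ∎

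In particular, a bond that leaves a body ends at a settled residue. So each outer cluster touches a settled residue, unless its body contains the entire chain.

### C.2 Repairing a defect

*Link* two residues $i,j$ of outer clusters if a site of $\{x_i,y_i\}$ equals or touches a site of $\{x_j,y_j\}$. A *defect* $D$ is a component under links. It is a union of outer clusters. Let $\bar D$ be the set of residues in their bodies, and let $S=\{y_j:j\in\bar D\}$. Lemma C.1 gives two facts.

- **(F3)** A site of $S$ that touches the complement of $S$ is the target of a residue of $D$.
- **(F4)** Each member of the neighborhood of a residue of $D$ lies in $D$, lies on the boundary of one of its cargoes, or is settled.

For (F4), a neighbor in an outer cluster is linked to $D$. A neighbor in a cargo is covered by parts (a) and (b) of the lemma.

**Lemma C.3.** *The body of an outer cluster $K$ outside $D$ neither meets nor touches $S$.*

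*Proof.* The cluster $K$ is connected and touches a settled residue, whose site is outside $S$. If $K$ met or touched $S$, it would therefore meet or touch a site of $S$ that touches the complement. By (F3), it would be linked to $D$.

Now suppose a cargo of $K$ meets or touches $S$. Since $K$ avoids $S$, the cargo contains some $y_j\in S$. Follow the target chain from $j$ to a first residue outside $\bar D$. That residue is settled, so its site is outside the body of $K$. The walk must leave the cargo through a site of $K\cap S$, a contradiction. ∎

Define $x^-$, which removes the defect, and $x^+$, which retains only the defect:

| Residue $j$ | $x^-_j$ | $x^+_j$ |
|---|---|---|
| in $D$ | $y_j$ | $x_j$ |
| in a cargo $R$ of $D$ | $g_R^{-1}x_j$ | $g_Ry_j$ |
| outside $\bar D$ | $x_j$ | $y_j$ |

By Lemma C.1, $x^-$ places $\bar D$ bijectively on $S$, and $x^+$ places it bijectively on its bodies. Lemma C.3, applied to $D$ and to the other defects, shows that both maps are injective.

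By (F4), the neighborhoods of residues of $D$ are placed as in $y$ under $x^-$, and as in $x$ under $x^+$. So bonds at $D$ are preserved. Every other bond lies within one cargo or outside $\bar D$. Thus both maps are conformations.

**Lemma C.4.** $E_s(x)-E_s(x^-)\ge\theta|D|/(2\kappa)$.

*Proof.* Let $B_D$ count the broken adjustable contacts of $x$ with an end in $D$. By (F4) and Lemma C.3, the residues of $D$ have exactly their native contacts in $x^-$. Contacts with no end in $D$ are the same in $x$ and $x^-$, because a cargo touches only its own cluster in both. The accounting that gave (2) now gives

$$E_s(x)-E_s(x^-)\ge\theta B_D-(C_1+10\mu)|D|.$$

Since $C_1+10\mu\le\theta/(2\kappa)$, it suffices to prove $|D|\le\kappa B_D$.

In $x^+$, the residues of $D$ are loose, those of its cargoes are carried, and all others are in place. So $L(x^+)=|D|$ and $B(x^+)=B_D$. By rigidity, we need only show that $x^+$ minimizes $L$ in its congruence class.

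Whether a buried residue is loose does not depend on the alignment. Minimizing $L$ therefore means maximizing the number $I$ of exposed residues that are in place. Let $h\ne\mathrm{id}$ be an isometry. No neighborhood is planar, so no residue is in place in both $x^+$ and $hx^+$. The exposed residues in place in $hx^+$ thus lie in $D$, and so they are also in place in $hx$. Hence

$$I(hx^+)\le I(hx)\le I(x)\le I(x^+).\qquad∎$$

### C.3 Summing over defects

The *record* of a defect lists its clusters with their codes, residue indices and positions. We count the records of size $|D|=k$ for which $\bar D$ contains a given residue $u$.

Walking from $y_u$ along a fixed axis direction reaches the target of a residue of $D$ in fewer than $k$ steps. This follows from Lemma C.1, since a cargo is enclosed by a connected cluster of at most $k$ sites. So there are at most $k$ choices for a first residue of $D$.

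Consider an outer cluster that touches a settled residue. That residue sits at its target, so its index and position determine each other. By the decoding in Lemma B.2, the code together with either the index or the position of the root determines all indices and positions. Therefore at most $108A^l$ clusters of size $l$ can be linked to a residue whose index and position are known. If one body contains the entire chain, we record its cluster only up to translation.

Explore the clusters along links. The numbers of new clusters attached to successive residues can be specified in at most $4^k$ ways, and the cluster sizes in at most $2^k$ ways. There are thus at most $k(864A)^k$ records.

The record determines the cargoes and their poses. Together with $x^-$, it therefore determines the class of $x$. Given its congruence class, $x^-$ has at most 48 possibilities, because it places a known residue at its target. By Lemmas C.2 and C.4,

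$$\mathbb P(x_u\ne y_u)\le\sum_{k\ge1}48k\,(864A)^k\,e^{-\beta\theta k/(2\kappa)}.$$

If $\beta\theta/\kappa\ge C$ and $C$ is large enough, the sum is at most $e^{-\beta\theta/(4\kappa)}$. ∎

## D Supplementary proofs

### D.1 Gaussian potentials

**Proof of Proposition 2.1.** For $\theta=\frac12\sqrt{\log q}$, an entry is at most $-\theta$ with probability $p=q^{-1/8-o(1)}$. Consider candidates $b$ distinct from $a_1,\dots,a_5$. Then (S1) fails with probability at most $q^5\exp(-(q-5)p^5)=o(1)$.

For a standard Gaussian $Z$, the variable $e^{\max\{Z,0\}}$ has mean less than two and a finite fourth moment. Each row therefore violates (S2) with probability $O(q^{-2})$. A union bound over the rows completes the proof. ∎

### D.2 Constructing backbones

A *block* is a set $2p+\{0,1\}^3$ with index $p\in\mathbb Z^3$.

**Lemma D.1.** *For any finite tree of face-adjacent blocks, their union has a Hamiltonian cycle that crosses each interface of the tree twice and crosses no other interface.*

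*Proof.* A block has a Hamiltonian cycle through any specified edge. View the eight edges of this cycle as joining pairs of faces. They form $K_{3,3}$ minus an edge, which stays connected when the specified edge is deleted. Root a spanning tree of the remaining graph at any chosen face. This assigns to the other five faces distinct cycle edges lying in them, none equal to the specified edge.

Root the tree of blocks at a leaf, and choose at the root a face that is not a tree interface. At every other block, choose the face toward its parent, and specify the edge opposite the one that the parent assigned to this interface. Replace these two parallel edges by the two edges joining their ends. Each replacement merges two cycles. ∎

**Proof of Corollary 5.1.** Place the supporting cube in a corner of a cube of side $n$, oriented so that its surface end faces the unfilled region. That region is a connected union of blocks. Apply Lemma D.1 to any spanning tree of it, open the cycle at the site next to the chain end, and append it to the chain.

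For large $n$, the region contains a grid of blocks of side $t=\lfloor n/4\rfloor$. Letting each block except the lowest choose a lower neighbor gives at least $2^{(t-1)^3}$ spanning trees of this grid. Each extends to a spanning tree of the region. Different trees give different backbones, and at most 48 of them are mutually congruent. Proposition 3.1 and Theorems 4.1 and 4.2 apply to all of them. ∎

**Proof of Proposition 5.2.** Take the path of blocks indexed by the vertices and edge midpoints of $2\gamma$. Place it strictly inside a large cube of blocks.

The remaining blocks are connected. Indices with at least two odd coordinates avoid the path and form a connected set. Every index with one odd coordinate is adjacent to that set. An all-even index off the path has all its neighbors off the path.

Choose a spanning tree of the remaining blocks, and attach the path by its first block only. The cycle of Lemma D.1 runs out along the path and back. Its outward part visits the blocks in order and stays within distance one of $4\gamma$. Cutting the cycle at an edge on the surface of the cube shows that this part is packable. ∎

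### D.3 The 19-letter potential

**Proof of Theorem 5.3.** Let $N=n^3$. Suppose a set of $N$ sites has projections of sizes $a_1,a_2,a_3$ on the coordinate planes. It has at most $3N-a_1-a_2-a_3$ adjacent pairs, with equality only if every axis line meets it in an interval.

The Loomis–Whitney inequality states that $a_1a_2a_3\ge N^2$, with equality only for Cartesian products (Loomis & Whitney, 1949; see Ellis et al., 2016). By the AM–GM inequality, there are at most $3N-3n^2$ adjacent pairs, and only a cube attains this bound.

Every contact of $y$ has the lowest possible energy, $-1$. So $y$ is a ground state. Moreover, any ground state $x$ fills a cube and has only contacts of energy $-1$.

For adjacent sites $p,p'$ of this cube, let $\delta(p,p')$ be the unique unit vector whose image under $\chi$ is the letter at $p'$ minus the letter at $p$. It exists for contacts because their energy is $-1$. For bonds, $\delta(x_i,x_{i+1})=y_{i+1}-y_i$.

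There are 19 vectors of $\ell_1$ norm zero or two. Their images under $\chi$ are

$$0,\ \pm2,\ \pm14,\ \pm22,\ \pm8,\ \pm12,\ \pm18,\ \pm6,\ \pm10,\ \pm4,$$

which are distinct modulo 19. Let $\delta_1,\dots,\delta_4$ be the values of $\delta$ around a unit square. The vectors $\delta_1+\delta_2$ and $-\delta_3-\delta_4$ have the same image under $\chi$, so they are equal.

Thus $\delta$ sums to zero around every unit square. It is therefore the gradient of a map $f$ from the cube to $\mathbb Z^3$. Normalize $f$ so that $f(x_1)=y_1$. Following the chain gives $f(x_i)=y_i$ for all $i$. Hence $f$ is injective and preserves adjacency, and the argument of Lemma A.1 shows that it is an isometry. ∎
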